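\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{Stasis Points without Two-Cycles:\\ a Sharp Smoothness Threshold under Constant Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
\noindent For $n\ge3$ and $1\le s<3/2$ we construct $C^s$ vector fields $f_1,f_2$ on $\R^n$ such that, for almost every $c$ in a nonempty open set, the inclusion $x'\in\{f_1(x)+c,\,f_2(x)+c\}$ has stasis points, none of which is approximated by two-cycles or by cycles with any bounded number of switches. The exponent is sharp: for any $C^{3/2}$ pair and almost every $c$, every stasis point is approximated by two-cycles. For $m\ge2$ fields the threshold is $\frac12\min(n,m+1)$. We also find, for each $s\ge1$, the largest possible Hausdorff dimension of the set of exceptional $c$.
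\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Drifts, Stasis Points and Cycles}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $f_1,\dots,f_m$ be vector fields on $\R^n$, with $m,n\ge2$. Adding the same constant \textbf{drift} $c\in\R^n$ to each gives the switching system
$$x'\in\{f_1(x)+c,\dots,f_m(x)+c\}.$$
The fields are of class $C^s$ with $s\ge1$. For non-integer $s$ this means that the derivatives of order $\lfloor s\rfloor$ are locally H\"older with exponent $s-\lfloor s\rfloor$.

A \textbf{stasis point} is a point $x$ where the convex hull of the vectors $f_i(x)+c$ contains $0$.

A \textbf{cycle with $N$ arcs} is a periodic trajectory whose period is divided into $N$ intervals of positive length, on each of which it follows one field $f_i+c$. An \textbf{$m$-cycle} follows the fields once each, in the order $1,\dots,m$. As in \cite{J05}, a constant trajectory at a common zero of the fields is allowed. A point is \textbf{approximated} by cycles of a given kind if each of its neighborhoods contains one.

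A drift is \textbf{exceptional} if some stasis point is not approximated by $m$-cycles.

Johnson \cite{J05} proved that a non-degenerate stasis point of two $C^1$ fields is approximated by two-cycles, and summarized this by saying that generically every stasis point is. We determine when ``generically'' can be taken to mean ``for almost every drift''. Put
$$d=\min(n,m+1).$$
For $n\ge3$, the exceptional drifts have measure zero for all $C^s$ systems if and only if $s\ge d/2$ (Theorems 3 and 4). The largest Hausdorff dimension they can have is
$$\min\bigl\{n,\ \max\{n-1,\ n-2+d/s\}\bigr\}$$
(Theorem 5). In the plane they always have measure zero. The main work is the example below the threshold, in which a cycle of diameter $\epsilon$ needs at least a power of $1/\epsilon$ arcs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Averages along Loops}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

An \textbf{$N$-loop} is a closed curve $x:[0,T]\to\R^d$, $T>0$, whose domain is divided into $N$ closed intervals on each of which
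\begin{equation}\label{speed}
\tfrac12|t-t'|\le|x(t)-x(t')|\le\tfrac32|t-t'|.
\end{equation}
Its diameter $\epsilon$ satisfies $0<\epsilon\le T$. The \textbf{average} of a map $A$ along it is $\langle A\rangle=\frac1T\int_0^TA(x(t))\,dt$.

We construct maps $A:\R^d\to\R^2$ with many values that are not averages along small loops with few pieces. Nested regions are mapped along the edges of a tree, as in Kaufman's singular map of a cube onto a square \cite{K}. Two further features control the averages. The regions are widely spaced, so a loop with few pieces that visits several of them spends little of its time inside them. Also, the edges leaving a vertex lie on few rays, so the averages along a loop that visits only one region stay in a set of small area.

Fix $s\ge1$ and numbers
$$0<\kappa<1,\qquad p>s(1+\kappa),\qquad 0<\sigma<d.$$
Put $\gamma=(d-\sigma)/(2d)$ and $\beta=\kappa\gamma/(2+2\kappa)$. Starting from $0<r_0<1$, define
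$$r_{j+1}=r_j^{1+\kappa},\qquad R_j=r_j/r_{j+1},\qquad K_j=R_j^\gamma,\qquad a_j=r_j^p.$$
Then $K_j\le R_j$, $K_j=K_0^{(1+\kappa)^j}$ and $K_j^{1/2}=r_{j+1}^{-\beta}$. We always take $r_0$ so small that, for all $j$,
\begin{equation}\label{small}
K_j\ge16,\qquad a_0\le\frac1{16},\qquad a_{j+1}\le\frac{a_j}{256},\qquad \Bigl(\frac{R_j}{2K_j}\Bigr)^d\ge R_j^\sigma .
\end{equation}
The last condition can be met because $d(1-\gamma)>\sigma$. Note that $\sum_{i\ge j}a_i\le2a_j$.

A \textbf{tree} will mean a rooted tree with a value $b_v\in\R^2$ at each vertex $v$, subject to these rules. The root has level $0$ and value $0$. A vertex $v$ of level $j$ has at least one and at most $R_j^\sigma$ children $w$, and each has $|b_w-b_v|\le a_j$. The values along an infinite branch converge to a \textbf{limit value}, of norm at most $1/8$.

Let $V_j$ be the set of values at level $j$. Let $S_j$ be the union of the segments $[b_v,b_w]$, where $v$ has level $j$ and $w$ is a child of $v$. Define
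$$X_j=\bigl\{b:\ \dist(b,V_j)<a_jK_j^{-1/2}\ \text{ or }\ \dist(b,S_j)<a_{j+1}K_{j+1}^{-1/2}\bigr\}.$$
A limit value is \textbf{clear} if it lies in no $S_j$ and in only finitely many $X_j$.

\begin{theorem}
For every tree there is a $C^s$ map $A:\R^d\to\R^2$, supported in the unit ball and with $|A|\le1/8$, which takes every limit value and has the following property. For each clear value $b$ there is $C_b>0$ such that every $N$-loop of diameter $\epsilon$ with $\langle A\rangle=b$ satisfies
$$N\ge C_b\,\epsilon^{-\beta}.$$
If $b$ lies in no $X_j$, every such loop also has $N\ge K_0^{1/2}/112$.
\end{theorem}

\begin{proof}
\emph{The map.} Assign a center $x_v\in\R^d$ to each vertex, starting with $0$ at the root. If $v$ has level $j$, place the centers of its children in the closed ball $B(x_v,r_j/2)$, at mutual distances at least $K_jr_{j+1}$. There is room by (\ref{small}), since by comparison of volumes a maximal set with this separation has at least $(R_j/(2K_j))^d$ points.

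For $v$ of level $j\ge1$, call $B(x_v,r_j)$ its \textbf{core} and $B(x_v,2r_j)$ its \textbf{envelope}. The core of the root is all of $\R^d$. The envelopes of the children of $v$ lie in $B(x_v,3r_j/4)$. By induction, any two centers of level $j+1$ are at least $K_jr_{j+1}$ apart, since those with different parents are at least $15r_j$ apart. Distinct envelopes of level $j+1$ are therefore at least $K_jr_{j+1}/2$ apart.

Fix a smooth $\psi:\R^d\to[0,1]$ equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Writing $w^-$ for the parent of $w$, set
$$A_j(x)=\sum_{w\text{ of level }j+1}(b_w-b_{w^-})\,\psi\Bigl(\frac{x-x_w}{r_{j+1}}\Bigr),\qquad A_{\ge j}=\sum_{i\ge j}A_i,\qquad A=A_{\ge0}.$$
The terms of $A_j$ have disjoint supports. So $|A_j|\le a_j$, and the derivatives of $A_j$ of order $k$ are $O(a_jr_{j+1}^{-k})$. By interpolation its $C^s$ norm is $O(a_jr_{j+1}^{-s})=O(r_j^{p-s(1+\kappa)})$, which is summable. Thus $A$ is $C^s$, it is supported in the unit ball, and $|A|\le1/8$. On the core of a vertex $v$ of level $j$,
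\begin{equation}\label{core}
A=b_v+A_{\ge j}.
\end{equation}
At the point common to the cores along a branch, $A$ therefore takes the limit value of that branch.

\smallskip
\emph{Time spent in envelopes.} We claim that for any $N$-loop of diameter $\epsilon$ and any $j$,
\begin{equation}\label{tail}
\epsilon\ge\tfrac14K_jr_{j+1}\quad\Longrightarrow\quad|\langle A_{\ge j}\rangle|\le112\,Na_j/K_j .
\end{equation}
Write $r=r_{j+1}$ and $K=K_j$, and consider one of the $N$ pieces, of duration $\tau$. By (\ref{speed}), it spends time at most $8r$ in any one envelope of level $j+1$, and its visits to different envelopes are at least $Kr/3$ apart in time. So it meets at most $1+3\tau/(Kr)$ of these envelopes and spends time at most $8r+24\tau/K$ in them. Sum over the pieces and use $T\ge\epsilon\ge Kr/4$. The fraction of $[0,T]$ spent in these envelopes is at most
$$8Nr/T+24/K\le56N/K.$$
Since $A_{\ge j}$ vanishes outside them and has norm at most $2a_j$, this proves (\ref{tail}).

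\smallskip
\emph{Loops with a clear average.} Suppose $\langle A\rangle=b$ is clear. Since $\epsilon>0$, there is a deepest vertex $v$ whose core contains the loop. Let $j$ be its level. The only envelopes of level $j+1$ that the loop can meet are those of the children of $v$.

If it meets two of them, then $\epsilon\ge K_jr_{j+1}/2$, and (\ref{core}) and (\ref{tail}) give
$$\dist(b,V_j)\le|b-b_v|\le112\,Na_j/K_j.$$

Otherwise there is a child $w$ such that the loop meets the envelope of no other child. Then $b_v+\langle A_j\rangle$ lies on $[b_v,b_w]\subset S_j$. Since $b\notin S_j$, the loop must meet an envelope of level $j+2$, and this envelope lies in $B(x_w,3r_{j+1}/4)$. By the choice of $v$, the loop also leaves $B(x_w,r_{j+1})$. Hence $\epsilon\ge r_{j+1}/4\ge K_{j+1}r_{j+2}/4$, and (\ref{tail}) with $j+1$ in place of $j$ gives
$$\dist(b,S_j)\le112\,Na_{j+1}/K_{j+1}.$$

In both cases $\epsilon\ge r_{j+1}/4$. In both cases $b\notin X_j$ implies
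$$112N\ge K_j^{1/2}=r_{j+1}^{-\beta}\ge(4\epsilon)^{-\beta}.$$
This proves the last assertion of the theorem. It also proves $N\ge C_b\epsilon^{-\beta}$, except when $j$ is one of the finitely many levels with $b\in X_j$. For those levels $\epsilon$ is bounded below and $N\ge1$, so it suffices to decrease $C_b$.
\end{proof}

The next theorem supplies trees with many clear values.

\begin{theorem}
\emph{(a)} Suppose $2p<\sigma$ and $\eta>0$. For all sufficiently small $r_0$ there is a tree such that every point of the disc $|b|\le a_0$ is a limit value, almost every point of this disc is clear, and $\bigcup_jX_j$ has area at most $\eta a_0^2$.

\emph{(b)} Suppose $\sigma<2p$. For all sufficiently small $r_0$ there is a tree whose limit values are all clear and form a set of Hausdorff dimension at least $\sigma/(p+p\kappa)$.
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and put $\rho_j=a_j/a_{j+1}=R_j^p$.

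(a) Let $k_j=\lceil8\rho_j\rceil\le9\rho_j$. Give each vertex $v$ of level $j$ children with the values
$$b_v+a_j\frac{\mu}{k_j}\,e^{2\pi\mathrm i\nu/k_j},\qquad\mu,\nu=1,\dots,k_j.$$
Their number is at most $81R_j^{2p}$, which is at most $R_j^\sigma$ for small $r_0$. A point within $a_j$ of $b_v$ is within $(1+\pi)a_j/k_j<a_{j+1}$ of the value of some child. So every point of the disc is a limit value.

There are at most $81^j(a_0/a_j)^2$ vertices of level $j$. Each has $k_j^2$ children, but contributes only $k_j$ segments of length $a_j$ to $S_j$. For $\delta\le a_j$, the $\delta$-neighborhood of such a segment has area at most $6a_j\delta$. Hence the area of $X_j$ is at most
$$81^j\frac{a_0^2}{a_j^2}\Bigl(\frac{\pi a_j^2}{K_j}+\frac{6k_ja_ja_{j+1}}{K_{j+1}^{1/2}}\Bigr)\le58\,a_0^2\,81^jK_j^{-1/2}.$$
Since $K_j=K_0^{(1+\kappa)^j}$, the series $\sum_j81^jK_j^{-1/2}$ converges, and its sum tends to zero with $r_0$. This gives the area bound. By the Borel--Cantelli lemma almost every point lies in only finitely many $X_j$. Each $S_j$ has area zero, so almost every point of the disc is clear.

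(b) Take grids of step $100/\rho_j$ in the intervals $1/2\le t\le1$ and $0\le\theta\le\pi/6$. For small $r_0$ they give at least $(\rho_j/200)^2\ge R_j^\sigma$ pairs $(t,\theta)$. Keep $\lfloor R_j^\sigma\rfloor$ of them, and give each vertex $v$ of level $j$ children with the values
$$b_v+a_jt\,e^{\mathrm i(\theta+j\pi/2)}.$$
Call the lines joining $b_v$ to these values the lines of $v$. Since $\sin\theta\ge\theta/2$ on $[0,\pi/6]$, the value of a child is at least $25a_{j+1}$ from the values of its siblings and from every line of $v$ other than its own. By induction, distinct vertices of level $j$ have values at least $25a_j$ apart, because $25a_j-2a_j\ge25a_{j+1}$.

Let $b$ be the limit of the values $b_0,b_1,\dots$ along a branch $v_0,v_1,\dots$, so that $|b-b_j|\le2a_j$. The other values of level $j$, and the segments of $S_j$ leaving them, are at least $22a_j$ from $b$. Also $|b-b_j|\ge a_j/2-2a_{j+1}\ge a_j/4$. The lines of $v_j$ that miss $b_{j+1}$ are at least $23a_{j+1}$ from $b$. The remaining line makes an angle between $\pi/3$ and $2\pi/3$ with $b_{j+2}-b_{j+1}$, so its distance from $b$ is at least
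$$\tfrac{\sqrt3}4a_{j+1}-2a_{j+2}\ge\tfrac14a_{j+1}.$$
Since $K_0\ge16$, the point $b$ lies in no $X_j$, and so it is clear.

Put a probability measure on the limit values by dividing mass equally among children. A vertex of level $j$ receives mass at most $2^j(r_j/r_0)^\sigma$. A set of diameter $\delta$, with $a_{j+1}\le\delta<a_j$, contains limit values from at most one vertex of level $j$. Since $a_{j+1}=r_j^{p+p\kappa}$, its mass is at most $2^jr_0^{-\sigma}\delta^{\sigma/(p+p\kappa)}$. Here $2^j$ grows more slowly than any positive power of $1/\delta$, because $a_j$ decays doubly exponentially. The mass distribution principle \cite{F} gives the dimension bound.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stasis without Two-Cycles}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Suppose $\sum\lambda_i(f_i+c)$ vanishes at a point, with all $\lambda_i>0$, and has non-singular derivative there. Johnson showed that the point is approximated by $m$-cycles, for $m=2$ in \cite{J05} and for all $m$ in \cite{J08}. The next theorem shows that below $C^{d/2}$ the conclusion itself can fail, at every stasis point and for almost every drift in an open set. We give all the fields a common component $A$. A drift $-b$ in that component produces stasis when $b$ is a value of $A$, while a cycle requires $b$ to be an average of $A$. For two fields on $\R^3$ the system is simply $f_1=(1,A)$, $f_2=(-1,A)$.

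\begin{theorem}
Let $n\ge3$, $m\ge2$ and $1\le s<d/2$. There are $C^s$ fields $f_1,\dots,f_m$ on $\R^n$, a number $\beta>0$ and a nonempty open set $\Omega\subset\R^n$ with these properties.
\begin{enumerate}
\item[(i)] For every $c\in\Omega$ the system has a stasis point.
\item[(ii)] For almost every $c\in\Omega$ there is $C>0$ such that every cycle, anywhere in $\R^n$, has diameter $\epsilon>0$ and at least $C\epsilon^{-\beta}$ arcs. In particular, no stasis point is approximated by cycles with a bounded number of arcs.
\end{enumerate}
Given $N_0$, the fields can also be chosen so that, for a set of $c\in\Omega$ of positive measure, there is no cycle of any size with at most $N_0$ arcs.
\end{theorem}

\begin{proof}
Since $2s<d$, we can choose $\kappa,p,\sigma$ with $2s(1+\kappa)<2p<\sigma<d$. Take the tree of Theorem 2(a) with $\eta=1$, and with $r_0$ so small that $K_0^{1/2}>112N_0$. Let $A$ be the map of Theorem 1.

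We have $d\ge3$ and $m\ge d-1$. So there are unit vectors $e_1,\dots,e_m\in\R^{d-2}$, not necessarily distinct, whose convex hull contains an open ball $U$ about $0$. Take its radius to be at most $1/4$. On $\R^n=\R^{d-2}\times\R^2\times\R^{n-d}$ define
\begin{equation}\label{fields}
f_i(\xi,y,z)=(e_i,\ A(\xi,y),\ z).
\end{equation}
Let $\Omega$ consist of the drifts $c=(c_1,-b,c_3)$ with $c_1\in U$ and $|b|<a_0$. For such a drift $b$ is a limit value, so $A(\xi,y)=b$ at some point. Then $(\xi,y,-c_3)$ is a stasis point, which proves (i).

Consider a cycle with $N$ arcs. Its last component is a periodic solution of $z'=z+c_3$ and so is constant. On an arc of $f_i+c$, the velocity of $(\xi,y)$ is within $|c_1|+|A-b|\le1/2$ of the fixed unit vector $(e_i,0)$. This gives (\ref{speed}), so $(\xi,y)$ is an $N$-loop with the same diameter as the cycle. Since $y'=A-b$ and $y$ is periodic, $\langle A\rangle=b$.

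Almost every $b$ in the disc is clear, so Theorem 1 gives (ii). The points of the disc that lie in no $X_j$ have area at least $(\pi-1)a_0^2$, and for these Theorem 1 gives $N>N_0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cycle Approximation at the Threshold}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Stasis points come from solutions of $F(x,\lambda)=-c$, where
$$F(x,\lambda)=\sum_i\lambda_if_i(x),\qquad\lambda\in\Lambda=\Bigl\{\lambda\in\R^m:\sum_i\lambda_i=1\Bigr\}.$$
The classical Sard theorem applies to $F$ when the fields are $C^m$. To reach $C^{d/2}$ we discard only the critical points of corank at least two. For these we use a theorem of Moreira \cite{M}, which extends work of Bates \cite{B}:

\begin{quote}
If $G$ is a $C^s$ map from an open subset of $\R^l$ to $\R^n$, with $s\ge1$, and $0\le k<\min(l,n)$ is an integer, then $G(\{\operatorname{rank}DG\le k\})$ has zero Hausdorff measure in dimension $k+(l-k)/s$.
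\end{quote}

At the other points, the absence of cycles forces a local extremum. A similar division by corank, with the same exponent $3/2$, is used by Alberti, Bianchini and Crippa \cite{ABC} to study generic level sets of maps $\R^{n+1}\to\R^n$. Dividing the closing equation of a cycle by its period, as we do below, is Johnson's device \cite{J05,J08}.

\begin{theorem}
Let $n,m\ge2$ and $s\ge1$. For any $C^s$ fields $f_1,\dots,f_m$ on $\R^n$, the exceptional drifts lie in the union of countably many Lipschitz hypersurfaces and a set of zero Hausdorff measure in dimension $n-2+d/s$. In particular, if $s\ge d/2$, then for almost every drift every stasis point is approximated by $m$-cycles.
\end{theorem}

\begin{proof}
Let $c$ be exceptional, and let $x_0$ be a stasis point with a neighborhood that contains no $m$-cycle. Among the nonnegative $\lambda^0\in\Lambda$ with $F(x_0,\lambda^0)=-c$, choose one whose support $I$ is minimal. As in Carath\'eodory's theorem, the vectors $f_i(x_0)$, $i\in I$, are then affinely independent. Put $q=|I|-1$. Let $F_I$ be the restriction of $F$ to the $(n+q)$-dimensional affine space where $\lambda_i=0$ for $i\notin I$. Its rank at $(x_0,\lambda^0)$ is at least $q$.

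\smallskip
\emph{Rank at most $n-2$.} Here $q\le\min(n-2,m-1)=d-2$. By Moreira's theorem, $-c$ lies in a set, depending only on $I$, of zero measure in dimension
$$n-2+(q+2)/s\le n-2+d/s.$$

\emph{Rank at least $n-1$.} Fix $i_0\in I$, and use $x$ and $(\lambda_i)_{i\ne i_0}$ as coordinates on $\R^n\times\Lambda$. We can choose $n-1$ components $\hat F$ of $F$, and $n-1$ coordinates $u$, none of them a $\lambda_i$ with $i\notin I$, so that $\partial\hat F/\partial u$ is non-singular at $(x_0,\lambda^0)$. Let $w$ denote the remaining coordinates. Write $F=(\hat F,F_*)$, and split other vectors of $\R^n$ in the same way.

The map $(u,w)\mapsto(\hat F,w)$ is a $C^1$ diffeomorphism from a neighborhood $W$ of $(x_0,\lambda^0)$ onto a product $P\times Y$ of open boxes. We take $W$ so small that $\lambda_i>0$ on $W$ for $i\in I$. On $W$ we have $F_*=\phi(\hat F,w)$, with $\phi$ of class $C^1$. There are finitely many choices of $I,i_0,u,\hat F$, and for each choice the union of all such charts is covered by countably many of them. So we may assume that $W$ belongs to a countable family that does not depend on $c$.

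Let $\Phi_i$ be the local flow of $f_i+c$. Given $(x,\lambda)$ near $(x_0,\lambda^0)$ and $h$ near $0$, put $y_0=x$ and $y_i=\Phi_i(y_{i-1},\lambda_ih)$. Define
$$H(x,\lambda,h)=c+\sum_i\lambda_i\int_0^1f_i\bigl(\Phi_i(y_{i-1},\theta\lambda_ih)\bigr)\,d\theta.$$
This map is $C^1$, it equals $c+F$ at $h=0$, and $hH=y_m-x$. A zero of $H$ with $h>0$ and all $\lambda_i>0$ therefore gives an $m$-cycle of period $h$ through $x$.

Let $(u_0,w_0)$ be the coordinates of $(x_0,\lambda^0)$. The Implicit Function Theorem solves $\hat H=0$ as $u=u(w,h)$, for $|h|<h_0$ and $w$ in an open box $Y_0\subset Y$ about $w_0$, with $u(w_0,0)=u_0$ and $(u(w,h),w)\in W$. The function $g(w,h)=H_*(u(w,h),w,h)$ is continuous, and
$$g(w,0)=c_*+\phi(-\hat c,w),\qquad g(w_0,0)=0.$$
There are no $m$-cycles near $x_0$. So, after shrinking $Y_0$ and $h_0$, the function $g$ has no zero on the convex set
$$\{w\in Y_0:\lambda_i>0\text{ for }i\notin I\}\times(0,h_0),$$
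and has constant sign there. By continuity, $g(\cdot,0)$ is either nonnegative throughout, or nonpositive throughout, the set
$$Y_0^+=\{w\in Y_0:\lambda_i\ge0\text{ for }i\notin I\}.$$
Choose a closed box $Z$ with rational vertices and $w_0\in Z\subset Y_0^+$. Then
$$-c_*=\min_{w\in Z}\phi(-\hat c,w)\qquad\text{or}\qquad-c_*=\max_{w\in Z}\phi(-\hat c,w).$$
Both right sides are locally Lipschitz functions of $\hat c\in-P$. There are countably many choices of chart and box, so all these drifts lie on countably many Lipschitz graphs.
\end{proof}

For $n=2$ we have $d/2=1$, so in the plane $C^1$ fields suffice. For $n\ge3$ the dimension bound in Theorem 4 is attained in every smoothness class.

\begin{theorem}
Let $n\ge3$, $m\ge2$ and $s\ge1$. Among systems of $m$ fields of class $C^s$ on $\R^n$, the largest Hausdorff dimension of the set of exceptional drifts is
$$\begin{cases}
n&\text{if }s\le d/2,\\
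n-2+d/s&\text{if }d/2\le s\le d,\\
n-1&\text{if }s\ge d.
\end{cases}$$
The answer is the same if we count only the drifts with a stasis point that is not approximated by cycles with any bounded number of arcs.
\end{theorem}

\begin{proof}
Theorem 4 gives the upper bounds, and Theorem 3 gives the example for $s<d/2$.

Suppose $d/2\le s<d$. Choose a sequence of parameters $(\kappa,p,\sigma)$ as in Section 2, tending to $(0,s,d)$. Each has $\sigma<d\le2s<2p$. Theorems 2(b) and 1 give maps $A^{(l)}$, $l=1,2,\dots$, and sets $L_l$ of clear values with $\sup_l\dim L_l\ge d/s$. For a fixed unit vector $e\in\R^d$, let $A$ be the sum of the maps $A^{(l)}$ translated by $4le$. Their supports are disjoint and locally finite, so $A$ is $C^s$. Define the fields by (\ref{fields}).

For a drift in $U\times(-L_l)\times\R^{n-d}$ there is a stasis point near which the system is a translate of the one built from $A^{(l)}$ alone. As in the proof of Theorem 3, the number of arcs of a cycle near this point tends to infinity as its diameter tends to zero. These drifts form a set of dimension at least $n-2+\dim L_l$ \cite{F}. The union over $l$ has dimension at least $n-2+d/s$.

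For $s\ge d$, use (\ref{fields}) with the polynomial map $A(\xi,y)=(|\xi|^2,y_2)$. Each drift in the $(n-1)$-dimensional set $U\times(\{0\}\times\R)\times\R^{n-d}$ has stasis points with $\xi=0$. On every arc $\xi'$ is a nonzero constant and $y_1'=|\xi|^2$. So $y_1$ is strictly increasing, and there are no cycles.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Three Questions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%

Theorem 3 does not exclude small cycles with very many arcs. Is there a $C^1$ pair such that, for a set of drifts of positive measure, some stasis point has a neighborhood containing no cycle at all?

Our exponent $\beta$ tends to zero as $s$ approaches $d/2$. For given $s<d/2$, how large can $\beta$ be in Theorem 3?

The threshold found here belongs to constant drifts. Suppose instead that the same affine field $c+Mx$ is added to each $f_i$. Is $C^1$ smoothness enough for every stasis point to be approximated by $m$-cycles, for almost every pair $(c,M)$?

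\end{document}
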